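# Saturation of Polynomial-Time Regularization with Multiple Kernels

Claude

*Autonomous unpublished manuscript*

With one kernel, the saturation of Tikhonov regularization is removed by passing to a method of higher qualification. We ask whether the same can be done in Multiple Kernel Learning, when the target is smooth with respect to an unknown combination of $p$ kernels. Let the sample size be $m=p^M$ and the target be sufficiently smooth. A search over the kernel weights has risk of order $p/m$, up to a logarithm. We construct a linear functional strategy that runs in polynomial time and has risk of order $p^{\sqrt M}/m$. We then show that further smoothness does not help. Under the standard hardness hypothesis for noisy sparse parities, no polynomial-time algorithm beats $p^{\sqrt{M/3}-3}/m$. Under a hypothesis on random polynomial equations, none beats $p^{\sqrt M-5}/m$. In particular, no efficient method competes with Landweber iteration for the best kernel combination within any power of $p$.

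**Keywords:** Multiple Kernel Learning, saturation, linear functional strategy, source condition, computational lower bound

## 1. INTRODUCTION

We consider the prediction of an output $v\in[-1,1]$ from an input $u\in U$, given training examples $z=\{(u_i,v_i)\}_{i=1}^m$. For a kernel $K$ with Reproducing Kernel Hilbert Space $X_K$, Tikhonov regularization minimizes

$$\frac1m\sum_{i=1}^m (v_i-x(u_i))^2+\alpha\|x\|_{X_K}^2 . \tag{1}$$

In Multiple Kernel Learning (MKL) the kernel is chosen among the combinations

$$K_d=\sum_{j=1}^p d_jK_j,\qquad d_j\ge0,\quad \sum_j d_j=1. \tag{2}$$

Pereverzyev and Tkachenko [1] proposed to avoid the search for $d$. Their Linear Functional Strategy (LFS) treats each $K_j$ separately and combines the results by solving one linear system. They closed by noting that (1) suffers from saturation, and proposed to develop MKL with general regularization schemes. This paper determines how far that program can be carried by any efficient algorithm.

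For a known kernel the situation is well understood. Let $L_d$ be the integral operator of $K_d$, and let the regression function satisfy the source condition

$$x^\dagger=L_d^{\,r}y,\qquad \|y\|_{L_2}\le1 . \tag{3}$$

Landweber iteration attains the squared error $m^{-2r/(2r+1)}$ for every $r\ge1$ [2], whereas (1) stops improving at $r=1$ [3]. In MKL it is natural to assume (3) for some unknown $d$. This is a difficulty because (3) for one combination does not imply (3) for another, or for the sum of the kernels.

Convex MKL has generalization bounds of order $\sqrt{\log p/m}$ [4]. Faster rates are known under sparsity, eigenvalue decay and weak dependence between the components [5, 6], but they do not exploit (3) for large $r$. Selection and aggregation methods [7, 8] do compete with the best of a family of regularized solutions. However, a net of the weights (2) has exponentially many elements.

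Computational lower bounds are known for sparse regression, which corresponds to kernels of rank one. They concern estimators with sparse output [9] and, under hypotheses on negatively spiked models, arbitrary estimators [10, 11]. These gaps disappear once a remainder $p/m$ is allowed, since least squares attains it. Random constraint satisfaction problems have been used to separate sample size from running time in other learning problems [12, 13]. We borrow both kinds of hypotheses.

For $m=p^M$ and $r\ge M/2$, our bounds on the worst-case risk under (3) are as follows.

| Algorithms | Bound on $m\times$ risk |
|---|---|
| Unrestricted | $O(p\log m)$ |
| LFS of this paper (polynomial time) | $O(p^{\sqrt M})$ |
| Any polynomial-time algorithm, under Hypothesis A | at least $p^{\sqrt{M/3}-3}$ |
| Any polynomial-time algorithm, under Hypothesis B | at least $p^{\sqrt M-5}$ |
| Any estimator linear in the outputs, unconditionally | at least $p^{\sqrt M-5}$ |

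Thus the statistical price of not knowing the kernel is at most about $p$, while the computational price is about $p^{\sqrt M}=\exp\sqrt{\log p\,\log m}$. Efficient MKL saturates at $r\approx\sqrt{\log m/\log p}$, whatever regularization it uses.

The next section proves these bounds and their versions for smaller $r$. Section 3 applies them to Landweber and Tikhonov regularization. Section 4 discusses what remains open.

## 2. MAIN RESULTS

The examples are drawn independently from a distribution $\rho$ with marginal $\rho_U$ and regression function $x^\dagger$. The kernels are Mercer kernels with $K_j(u,u)\le1$. For functions, $\|\cdot\|$ is the norm of $L_2(U,\rho_U)$, and $L_dx=\int K_d(\cdot,u)x(u)\,d\rho_U(u)$. The order $r\ge1$ is an integer. Since $\|L_d\|\le1$, condition (3) becomes stronger as $r$ grows.

An algorithm receives $z$, can evaluate the kernels, and returns a predictor $x_z$. It is *polynomial-time* if training and prediction take time polynomial in $m$ and $p$. Randomization is allowed, and real numbers are read to polynomially many bits. We put

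$$\mathcal R_r=\sup\ \mathbb E\|x_z-x^\dagger\|^2,$$

where the supremum is over all $U$, all $K_1,\dots,K_p$, and all $\rho$ satisfying (3) for some $d$.

### 2.1. A linear functional strategy of higher order

Fix an integer $k\ge1$ with $p^{k^2}\le m$, assume $m\ge4$, and put

$$m'=\lfloor m/2\rfloor,\qquad Q=\big(m\,p^{k(k+1)}\big)^{1/(2k+1)} .$$

Then $Q\le p\sqrt m$. This is clear for $k=1$, and for $k\ge2$ it follows from $Q^{2k+1}\le m^2p^k$.

Give $\mathbb R^{m'}$ the Euclidean inner product divided by $m'$. Let $Sx=(x(u_i))_{i\le m'}$, and let $S_j^*\varphi=\frac1{m'}\sum_{i\le m'}\varphi_iK_j(\cdot,u_i)$ be the adjoint of $S$ on $X_{K_j}$. The matrix $\mathbf L_j=SS_j^*$ is positive semidefinite and has trace at most one. We aggregate the functions

$$S_{j_1}^*\mathbf L_{j_2}\cdots\mathbf L_{j_i}\psi,\qquad 1\le i\le k,\quad 1\le j_1,\dots,j_i\le p, \tag{4}$$

where $\psi$ runs over the $\lfloor Q/p^i\rfloor$ leading eigenvectors of $\mathbf L_{j_i}$. There are at most $kQ$ such functions. Let $\Phi(u)$ be the vector of their values.

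**Algorithm of the Linear Functional Strategy of order $k$**

1. Diagonalize each $\mathbf L_j$ and form the functions (4).
2. On the next $m'$ examples, compute $\tilde G=\frac1{m'}\sum\Phi(u_i)\Phi(u_i)^\top$, $\tilde g=\frac1{m'}\sum v_i\Phi(u_i)$ and $\tilde c=\tilde G^{+}\tilde g$, where $+$ denotes the pseudoinverse.
3. Return $x_z(u)=(1-h_u)^2\,\tilde c^\top\Phi(u)$, where $h_u=\Phi(u)^\top\big(m'\tilde G+\Phi(u)\Phi(u)^\top\big)^{+}\Phi(u)$.

As in [1], no combined kernel is formed and no weights are sought. The correction in step 3 is due to Forster and Warmuth [14] (see also [15]). Their theorem states that, for $|v|\le1$ and any fixed family of $t$ functions, the expected squared error of this predictor exceeds that of the best linear combination by at most $2t/m'$. It needs no condition on $\tilde G$.

**Theorem 1.** *The algorithm is polynomial-time. For every $\rho$, $d$ and $\|y\|\le1$,*

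$$\mathbb E\|x_z-x^\dagger\|^2\le3\|x^\dagger-L_d^ky\|^2+Ck^2\,Q/m, \tag{5}$$

*with an absolute constant $C$. In particular, for $p\ge2$, $m=p^M$, $M\ge1$ and $k=\min\{r,\lfloor\sqrt M\rfloor\}$,*

$$\mathcal R_r\le Ck^2\,p^{\frac{M+k^2+k}{2k+1}}\big/m . \tag{6}$$

*If $r\ge\lfloor\sqrt M\rfloor$, the exponent in (6) is at most $\sqrt M$.*

*Proof.* The algorithm performs linear algebra on matrices of size at most $\max\{m,kQ\}$, so it is polynomial-time.

Put $S_d^*=\sum d_jS_j^*$, $\mathbf L_d=SS_d^*$ and $\hat L=S_d^*S$. For fixed $x\in L_2$, the function $\hat Lx$ is a mean of $m'$ independent elements of $X_{K_d}$ with expectation $L_dx$ and second moment at most $\|x\|^2$. The operator $\hat L$ is a contraction on $X_{K_d}$, and the norm of that space dominates $\|\cdot\|$. Hence the identity $L_d^k-\hat L^k=\sum_{i=0}^{k-1}\hat L^i(L_d-\hat L)L_d^{k-1-i}$ gives

$$\mathbb E\|L_d^ky-\hat L^ky\|^2\le k^2/m' . \tag{7}$$

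Let $\Pi_{j,i}$ project onto the $\lfloor Q/p^i\rfloor$ leading eigenvectors of $\mathbf L_j$. The trace bound gives $\|\mathbf L_j(I-\Pi_{j,i})\|\le p^i/Q$. Define

$$R_1=\sum_jd_jS_j^*(I-\Pi_{j,1}),\qquad R_i=\sum_jd_j\mathbf L_j(I-\Pi_{j,i})\quad(2\le i\le k).$$

In $\hat L^ky=S_d^*\mathbf L_d^{k-1}Sy$, replace the $i$-th factor from the left by $R_i$, successively for $i=k,\dots,1$. The replacement with index $i$ subtracts a linear combination of the functions (4) of length $i$. So $\hat L^ky-R_1\cdots R_kSy$ lies in the span of (4).

We have $\|R_i\|\le p^i/Q$ for $i\ge2$. To bound $R_1$, put $\lambda=p/Q\ge m^{-1/2}$. Let $\delta_j$ be the operator norm on $X_{K_j}$ of the difference between $S_j^*S$ and its expectation. For $\varphi$ in the range of $I-\Pi_{j,1}$,

$$\|S_j^*\varphi\|^2\le\|\mathbf L_j\varphi\|^2+\delta_j\langle\varphi,\mathbf L_j\varphi\rangle\le(\lambda^2+\lambda\delta_j)\|\varphi\|^2 .$$

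The variance bound in the Hilbert–Schmidt norm gives $\mathbb E(\delta_j\mid u_1)\le2/\sqrt{m'}$. By symmetry, $\mathbb E[\delta_j\|Sy\|^2]\le2/\sqrt{m'}\le C\lambda$. Convexity of the squared norm now yields

$$\mathbb E\|R_1\cdots R_kSy\|^2\le C\prod_{i=1}^k(p^i/Q)^2=C\,Q/m . \tag{8}$$

Applying the Forster–Warmuth theorem conditionally on the first $m'$ inputs, together with (7) and (8), proves (5) and (6). Finally,

$$\frac{M+k^2+k}{2k+1}-\sqrt M=\frac{(\sqrt M-k)(\sqrt M-k-1)}{2k+1},$$

which is nonpositive for $k=\lfloor\sqrt M\rfloor$. □

With unlimited time, the dependence on $p$ becomes additive.

**Theorem 2.** *For every $r$ there is an algorithm with*

$$\mathcal R_r\le C_r\big(m^{-2r/(2r+1)}+p\log m/m\big).$$

*Proof.* Consider the weights $d'$ whose entries are multiples of $1/(pm)$. There are at most $(e(m+1))^p$ of them. One satisfies $\|d-d'\|_1\le1/m$, and then $\|L_d^ry-L_{d'}^ry\|\le r/m$.

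For each $d'$, run the above algorithm on half of the sample with the single kernel $K_{d'}$ and $k=r$, and clip the result to $[-1,1]$. By (5), one of these predictors has risk $O(m^{-2r/(2r+1)})$.

Combine them by mirror averaging on the other half. For $T$ predictors and outputs bounded by one, this adds $O(\log T/m)$ to the smallest risk [16]. □

### 2.2. Hiding a polynomial map in a smooth target

We now show that a target satisfying (3) can display the values of arbitrary polynomials of the kernel weights, and nothing else about the weights.

Write $[n]=\{1,\dots,n\}$. For $\xi\in\{\pm1\}^n$ and a word $w=a_1\dots a_i$ over $[n]$, put $\xi_w=\xi_{a_1}\cdots\xi_{a_i}$. Consider polynomials

$$P_s(\xi)=\sum_{w\in\Omega}\sum_{a\in[n]}P_{s,wa}\,\xi_{wa},\qquad s\in[N],\quad\emptyset\ne\Omega\subset[n]^{q-1}.$$

Let $N_i$ be the number of prefixes of length $i$ of the words in $\Omega$, so that $N_0=1$. Let $\Gamma$ bound the spectral norms of the matrices $P^{(a)}=(P_{s,wa})_{s,w}$.

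**Lemma 1.** *Fix $q\ge2$ and $r\ge1$, and put $D=q+r+1$ and $i_0=\max\{1,q-r+1\}$. From the polynomials and a number $\eta\in(0,1]$ one can compute in polynomial time a finite set $U\supset[N]$, a measure $\rho_U$, kernels $K_{a,\sigma}$ ($a\in[n]$, $\sigma=\pm1$) bounded by one, a function $x_0$ on $U\setminus[N]$ and a number $\varepsilon_0>0$ with the following properties.*

*(i) Every $s\in[N]$ has mass $1/(DN)$, and every kernel equals $\eta^2I/(2n)$ on $[N]\times[N]$.*

*(ii) For every $\xi$, the function equal to $x_0$ on $U\setminus[N]$ and to $\eta\varepsilon_0P_s(\xi)$ at $s\in[N]$ satisfies (3) with $K_d=\frac1n\sum_aK_{a,\xi_a}$.*

*(iii) Neither $x_0$ nor $\varepsilon_0$ depends on $\eta$, and*

$$\varepsilon_0^{-2}\le C_{q,r}\,n^4\,\Gamma^2N_{q-1}^2\prod_{i=i_0}^{q-1}n^2N_{i-1}N_i . \tag{9}$$

The proof lays out the computation of $P(\xi)$ in layers on which $L_d$ acts as a tridiagonal matrix, as in the Feynman–Kitaev clock construction [17]. The source element is then chosen so that the target vanishes on all intermediate layers.

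*Proof.* Let $U$ be the disjoint union of $D$ layers $U_{-r},\dots,U_q$:

- for $i\le0$, $U_i$ is a single point $o_i$, and $o_0$ is the empty word;
- for $1\le i\le q-1$, $U_i$ is the set of prefixes of length $i$;
- $U_q=[N]$.

Each point of $U_i$ has mass $\mu_i=1/(D|U_i|)$. Let $e_u$ be the coordinate vectors of $\mathbb R^U$, write $f^{\otimes2}=ff^\top$, and let $\pi(w)$ be the fraction of words in $\Omega$ that begin with $w$. Define

$$\begin{aligned}2K_{a,\sigma}={}&\sum_{i=1-r}^{0}(e_{o_{i-1}}+e_{o_i})^{\otimes2}+\sum_{w:\ wa\in U_1\cup\dots\cup U_{q-1}}\Big(\sigma\sqrt{\tfrac{\pi(wa)}{\pi(w)}}\,e_w+e_{wa}\Big)^{\otimes2}\\&+\frac1n\begin{pmatrix}I&\sigma\eta P^{(a)\top}/\Gamma\\ \sigma\eta P^{(a)}/\Gamma&\eta^2I\end{pmatrix},\end{aligned}\tag{10}$$

where the last block acts on $U_{q-1}\cup U_q$. Every term is positive semidefinite. Each diagonal entry receives at most two contributions, each at most one. So the kernels are bounded by one, and (i) holds.

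*The tridiagonal structure.* Fix $\xi$ and the weights in (ii). Introduce the Euclidean unit vectors

$$h_i=e_{o_i}\quad(i\le0),\qquad h_i=\sum_{w\in U_i}\sqrt{\pi(w)}\,\xi_we_w\quad(1\le i\le q-1).$$

For $wa\in U_i$, put $f_{wa}=\xi_a\sqrt{\pi(wa)/\pi(w)}\,e_w+e_{wa}$. Its inner products with $h_{i-1}$ and with $h_i$ both equal $\sqrt{\pi(wa)}\,\xi_{wa}$. Since $\sum_a\pi(wa)=\pi(w)$, the matrix $\sum_{wa\in U_i}f_{wa}^{\otimes2}$ maps both $h_{i-1}$ and $h_i$ to $h_{i-1}+h_i$.

The functions $\phi_i=h_i/\sqrt{\mu_i}$ are orthonormal in $L_2(U,\rho_U)$, and $L_d\phi_i=\sqrt{\mu_i}\,K_dh_i$. Put $\kappa_{-r}=0$, $\kappa_i=1/2$ for $-r<i\le0$, and $\kappa_i=1/(2n)$ for $i\ge1$. Then

$$L_d\phi_i=\beta_i\phi_{i-1}+\theta_i\phi_i+\beta_{i+1}\phi_{i+1},\qquad\beta_i=\kappa_i\sqrt{\mu_{i-1}\mu_i},\quad\theta_i=(\kappa_i+\kappa_{i+1})\mu_i .$$

For $i=-r$ the first term is absent. For $i=q-1$ the last term is replaced by the function $\zeta$ supported on $[N]$ with

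$$\zeta(s)=\frac{\eta\,P_s(\xi)}{2n^2\,\Gamma\sqrt D\,N_{q-1}} .$$

Let $J$ be the symmetric tridiagonal matrix with entries $\theta_i,\beta_i$, indexed by $-r,\dots,q-1$. It depends on neither $\xi$ nor $\eta$. The sequences $\kappa_i$ ($i>-r$) and $\mu_i$ ($i<q$) are nonincreasing. Hence, for $-r<i<q$, the sequence $\beta_i$ is nonincreasing and $\theta_i\le2\beta_i$.

*The source element.* Put $\gamma^{(0)}=0$. For $t=1,\dots,r$ define $\gamma^{(t)}$ by

$$(J\gamma^{(t)})_i=\gamma^{(t-1)}_i\quad(-r<i\le q-1),\qquad\gamma^{(t)}_{q-1}=\begin{cases}1,&t=1,\\0,&t\ge2.\end{cases}$$

The equation with index $i$ determines $\gamma_{i-1}^{(t)}$, so the system is solved from $i=q-1$ downwards. With $\gamma^{(t)}_q=0$, it gives

$$|\gamma^{(t)}_{i-1}|\le|\gamma^{(t-1)}_i|/\beta_i+2|\gamma^{(t)}_i|+|\gamma^{(t)}_{i+1}| .$$

By induction, $\gamma_i^{(t)}=0$ for $i>q-t$. In the Euclidean norm it follows that $|\gamma^{(1)}|\le C_{q,r}$, and that $|\gamma^{(t)}|\le C_{q,r}|\gamma^{(t-1)}|/\beta_{q-t+1}$ for $t\ge2$. Since $\beta_i=1/(2D)$ for $-r<i\le0$, we obtain

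$$|\gamma^{(r)}|^2\le C_{q,r}\prod_{i=i_0}^{q-1}n^2N_{i-1}N_i . \tag{11}$$

Let $y_t=\sum_i\gamma_i^{(t)}\phi_i$. For certain numbers $c_t$ determined by $J$,

$$L_dy_1=\zeta+c_1\phi_{-r},\qquad L_dy_t=y_{t-1}+c_t\phi_{-r}\quad(t\ge2).$$

Therefore

$$L_d^{\,r}y_r=\zeta+\sum_{t=1}^rc_tL_d^{\,t-1}\phi_{-r}.$$

The last sum is supported on $o_{-r},\dots,o_{-1}$ and depends on neither $\xi$ nor $\eta$. Dividing by $\|y_r\|=|\gamma^{(r)}|>0$ proves (ii), and (11) gives (9). □

The function in (ii) is bounded by one, because $|K_d|\le1$ and $\|L_d^{r-1}y\|\le1$. It is therefore the regression function of a distribution with outputs $\pm1$.

### 2.3. Lower bounds

Call two sequences of distributions *indistinguishable* if, for every randomized polynomial-time test, the difference of the acceptance probabilities tends to zero as $n\to\infty$. Below, $N=\lfloor n^\nu\rfloor$, and $\xi$ is uniform on $\{\pm1\}^n$ and is not shown to the test.

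**Hypothesis A (noisy sparse parities).** *Let $q\ge3$ and $0<\nu<q/2$. Draw $w_1,\dots,w_N$ independently and uniformly among the words of $q$ distinct letters. Let $b_s$ be $\xi_{w_s}$, flipped independently with probability $1/4$. Then $(w_s,b_s)_{s\le N}$ is indistinguishable from the same words with independent uniform signs.*

This is a standard assumption in cryptography [18, 19]. Its threshold $n^{q/2}$ is supported by sum-of-squares lower bounds [20].

**Hypothesis B (a planted approximate root).** *Let $q\ge2$ and $0<\nu<q$, and put $\bar\xi=n^{-q/2}(\xi_w)_{w\in[n]^q}$. Then $N$ independent centered Gaussian vectors $G_s$ with covariance $I-(1-n^{-4q})\bar\xi\bar\xi^\top$ are indistinguishable from $N$ independent standard Gaussian vectors.*

In other words, a common approximate root of polynomials of degree $q$ cannot be detected from polynomially fewer equations than linearization requires. This hypothesis is less established than A. It is a tensor version of the negatively spiked Wishart conjecture [21], and a noisy variant of the planted polynomial systems of Hsieh and Kothari [22].

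*Remark 1.* The usual low-degree calculation supports Hypothesis B. By [21], the squared norm of the part of the likelihood ratio of degree at most $\Delta$ is the expectation of the Taylor polynomial of degree $\lfloor\Delta/2\rfloor$ of $(1-t)^{-N/2}$, at $t=(1-n^{-4q})^2\langle\bar\xi,\bar\xi'\rangle^2$. Here $\xi'$ is an independent copy of $\xi$. The $j$-th coefficient is at most $N^j$, and $\mathbb E\,t^j\le(2qj/n)^{qj}$. So the norm is $1+o(1)$ for $\Delta\le n^{(q-\nu)/(2q)}$.

**Theorem 3.** *Fix integers $r\ge1$ and $M\ge27$. Put $m=p^M$, $k=\min\{r,\lfloor\sqrt M\rfloor\}$ and $\chi=(M+k^2)/(2k+2)$. The following bounds hold for all sufficiently large $p$.*

*(a) Under Hypothesis A, every polynomial-time algorithm has $\mathcal R_r\ge p^{\sqrt{M/3}-3}/m$.*

*(b) Under Hypothesis B, every polynomial-time algorithm has $\mathcal R_r\ge p^{\chi-4}/m\ge p^{\sqrt M-5}/m$.*

*(c) Without any hypothesis, the bound in (b) holds for every estimator that is linear in $v_1,\dots,v_m$.*

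*Proof.* We have $\chi\ge\sqrt M-1$, because $M+k^2-(2k+2)(\sqrt M-1)=(\sqrt M-k-1)^2+1$.

Suppose that a bound fails for infinitely many $p$, which we may take of the same parity. Put $n=\lfloor p/2\rfloor$, and repeat one kernel if $p$ is odd. In each case we choose $q$, $N$ and the polynomials, and apply Lemma 1 with

$$\varepsilon^2=\frac N{m\log^2m},\qquad\eta=\varepsilon/\varepsilon_0 .$$

We will check that $\eta\le1$ and that the claimed bound is $o(\varepsilon^2)$.

In (a) and (b) we also produce signs $b_s$ and a sample. The inputs are drawn from $\rho_U$, and the outputs outside $[N]$ are signs with mean $x_0$. Neither step requires $\xi$. Our test runs the algorithm, draws a uniform $s\in[N]$, and accepts if $\operatorname{sign}x_z(s)=b_s$. It rejects in the event, of probability $o(1)$, that the norm bound $\Gamma$ fails. We use two observations.

1. If $|x^\dagger|\ge\varepsilon/2$ on $[N]$, then by (i) the signs of $x_z(s)$ and $x^\dagger(s)$ differ with probability at most $4D\,\mathbb E\|x_z-x^\dagger\|^2/\varepsilon^2$. This is $o(1)$ if the risk is $o(\varepsilon^2)$.
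2. If $b_s$ is uniform, and the laws of the algorithm's input given $b_s=1$ and given $b_s=-1$ are within $o(1)$ in total variation, then the test accepts with probability at most $1/2+o(1)$.

*(a)* Take $\ell=\lfloor\sqrt{M/3}\rfloor-2\ge1$, $q=2\ell+1$, $N=n^\ell$ and $P_s(\xi)=\xi_{w_s}$. Let $\Omega$ consist of the prefixes of length $q-1$ of the $w_s$. With probability $1-o(1)$ the words are distinct, and we may take $\Gamma=1$. Since $N_i\le n^{\min\{i,\ell\}}$, (9) gives

$$N\varepsilon_0^{-2}=O\big(n^{3\ell^2+7\ell+4}\big)=o(m).$$

So $\eta\le1$. The claimed bound is $o(\varepsilon^2)$ because $\ell>\sqrt{M/3}-3$.

It remains to generate the outputs on $[N]$ from the noisy signs $b_s$. We use a variant of the rejection kernels of [23]. With probability $1-o(1)$, every $s$ occurs $m_s\le m/N$ times among the inputs. Let $F_\pm$ be the law of $m_s$ independent signs with mean $\pm\varepsilon$, and let $F=(F_++F_-)/2$. Then

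$$F_\pm=(1\pm\tau)F,\qquad\tau(\omega)=\tanh\Big(\operatorname{artanh}(\varepsilon)\sum_i\omega_i\Big).$$

Since $m_s\varepsilon^2\le\log^{-2}m$, Hoeffding's inequality gives $F(|\tau|>1/2)=o(1/N)$ and $\int|\tau|\,dF=o(1)$.

Let $\tilde\tau$ be $2\tau$ clipped to $[-1,1]$. Draw $\omega$ from $F$, keep it with probability $(1+b_s\tilde\tau(\omega))/2$, and otherwise replace it by $-\omega$. As $F$ is symmetric and $\tilde\tau$ is odd, the result has law $(1+b_s\tilde\tau)F$. Use it as the vector of outputs at $s$.

In the planted case, averaging over the flip gives the law $(1+\xi_{w_s}\tilde\tau/2)F$, which is within $o(1/N)$ of $F_{\xi_{w_s}}$. Given $\xi$ and the words, the whole sample is thus within $o(1)$ of a true sample from the target in (ii). By observation 1, the test accepts with probability at least $3/4-o(1)$. For uniform signs, observation 2 applies because $\int|\tilde\tau|\,dF=o(1)$. This contradicts Hypothesis A.

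*(b)* We first describe the reduction for any $q\ge2$ and $q-1\le\nu<q$, assuming $\eta\le1$. Given the vectors $G_s$, draw independent uniform signs $b_s$. Let $\Omega=[n]^{q-1}$, and let $P_s$ have the coefficient vector

$$(\log n)\,G_s+b_se_{11\dots1},$$

rounded to multiples of $n^{-3q}$. Under both laws of $G$, the standard bound on the norm of a Gaussian matrix allows $\Gamma=\sqrt N\log^2n$ with probability $1-o(1)$. Generate the outputs at $s$ as independent signs with mean $\varepsilon b_s$.

In the planted case we may assume $\xi_1=1$, since $\xi$ and $-\xi$ give the same law. The variable $\sum_wG_{s,w}\xi_w$ has variance $n^{-3q}$. So, with probability $1-o(1)$, we have $|P_s(\xi)-b_s|\le1/N$ for all $s$. The Kullback–Leibler divergence between our sample and a true sample from the target in (ii) is then $O(m\varepsilon^2/N^2)=o(1)$. By observation 1, an algorithm with risk $o(\varepsilon^2)$ on these targets makes the test accept with probability $1-o(1)$.

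For standard Gaussian $G_s$, flipping $b_s$ changes the law of $P_s$ by $O(1/\log n)$ in total variation. It changes the law of the sample by $O(\sqrt{m\varepsilon^2/N})=o(1)$. So observation 2 applies, and such an algorithm contradicts Hypothesis B.

Now take $q=\lfloor\chi\rfloor-2\ge2$ and $N=n^{q-1}$. The claimed bound is $o(\varepsilon^2)$ because $q-1>\chi-4$. With $N_i=n^i$, (9) gives

$$N\varepsilon_0^{-2}=O\big(n^{q^2+4q-i_0^2}\log^4n\big).$$

To get $\eta\le1$, it suffices to show that $q^2+4q-i_0^2<M$. This is clear if $q+2\le\sqrt M$. Otherwise $\chi>\sqrt M$. Since $\chi$ is less than the exponent in (6), this forces $k=r\le\sqrt M-1$. Hence $q\ge r$ and $i_0=q-r+1$. Using $q\le\chi-2$,

$$q^2+4q-i_0^2=(2r+2)q-(r-1)^2\le M-2r-5 .$$

*(c)* Keep $q$, $N$ and $\Omega$ from (b). Let the $P_s$ be distinct monomials, each in $q$ distinct variables, so that $\Gamma=1$. The signs $P_s(\xi)$ are centered and pairwise uncorrelated.

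Given the inputs, the risk of a linear estimator is a polynomial of degree at most two in these signs. Its average over $\xi$ therefore equals its average over independent uniform signs. For independent signs, the argument of observation 2 shows that $x_z(s)$ has the wrong sign with probability at least $1/2-o(1)$. So the average risk is at least $(1/2-o(1))\varepsilon^2/D$, which is not $o(\varepsilon^2)$. □

*Remark 2.* Part (c) covers every spectral regularization whose kernel and parameter are chosen without the outputs, for example one based on the sum of the basis kernels. It also covers the algorithm of Theorem 1.

## 3. ILLUSTRATIONS: LANDWEBER AND TIKHONOV REGULARIZATION

One would like an MKL-algorithm to be nearly as accurate as a single-kernel method supplied with the best weights. This means an inequality

$$\mathbb E\|x_z-x^\dagger\|^2\le\Lambda\,\inf_{d,\alpha}\mathbb E\|x^{d,\alpha}-x^\dagger\|^2+\frac{p^C}m \tag{12}$$

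for all $m$, $p\ge2$, kernels and distributions. Here $x^{d,\alpha}$ is the regularized solution for $K_d$ with parameter $\alpha$, and $C$ is an arbitrary fixed constant.

**Corollary 1.** *Let $x^{d,\alpha}$ be the Landweber iterate after $\lceil1/\alpha\rceil$ steps, clipped to $[-1,1]$. Under Hypothesis A, no polynomial-time algorithm satisfies (12) with $\Lambda=p^C$.*

*Proof.* Choose $M\ge27$ with $\sqrt{M/3}-3>C+2$, and take $r=M$. By [2], under (3) the iterate with $\alpha=m^{-1/(2r+1)}$ has squared error $O(m^{-2r/(2r+1)}\log^2m)$ with probability at least $1-1/m$. So (12) would give $\mathcal R_r=O(p^{C+1}/m)$, contrary to Theorem 3(a). □

The same construction applies to the estimator (1) itself.

**Theorem 4.** *Let $x^{d,\alpha}$ minimize (1) for $K=K_d$, and let $0<\delta<1$. Under Hypothesis B, no polynomial-time algorithm satisfies (12) with $\Lambda=p^{1-\delta}$.*

*Proof.* Use the reduction of Theorem 3(b) with $r=1$, an integer $q\ge\max\{2,C+1\}$, and $\nu=q-\delta/2$. By (9), $\eta^2\le n^{C'}/m$ for large $n$, where $C'$ depends only on $q$. Take $m=p^M$ with $M>q+2C'$. Then $\eta\le1$ and $N\eta^4m\le1$.

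We bound the risk of $x^{d,\alpha}$ on the targets in (ii), for the weights given there and $\alpha=m^{-1/2}$. Let $\hat\rho$ be the empirical measure of the inputs. The event $\hat\rho\ge\rho_U/2$ fails with probability smaller than any power of $1/m$. Since $|x^{d,\alpha}|^2\le1/\alpha$, its complement contributes $o(1/m)$.

On this event, let $\hat L$ be the integral operator of $K_d$ in $L_2(\hat\rho)$, with eigenvalues $\lambda_i$. Let $\bar v(u)$ be the mean output at $u$. Then $x^{d,\alpha}=(\hat L+\alpha)^{-1}\hat L\bar v$. Moreover, $x^\dagger=\hat L\hat y$, where $\hat y=y\rho_U/\hat\rho$ has squared norm at most $2$ in $L_2(\hat\rho)$. Given the inputs, the bias–variance decomposition yields

$$\mathbb E\|x^{d,\alpha}-x^\dagger\|_{L_2(\hat\rho)}^2\le2\alpha^2+\frac1m\sum_i\Big(\frac{\lambda_i}{\lambda_i+\alpha}\Big)^2 .$$

By (i) and interlacing, all but $|U|-N=O(n^{q-1})$ of the eigenvalues are at most $\eta^2$. So the sum is $O(n^{q-1}+N\eta^4m)=O(n^{q-1})$. Passing from $\hat\rho$ to $\rho_U$ costs a factor of two.

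The right-hand side of (12) is thus $O(n^{q-\delta}/m)=o(\varepsilon^2)$ on these targets, and the reduction contradicts Hypothesis B. □

## 4. DISCUSSION

The program proposed in [1] succeeds up to a definite limit. Separate computations with the basis kernels, followed by one linear system, overcome Tikhonov saturation and profit from smoothness up to $r\approx\sqrt{\log m/\log p}$. From there on, under Hypothesis B, no polynomial-time method improves on this strategy by more than a factor of order $p^5$. Exhaustive search, by contrast, gains a power of $p$ that grows without bound with $M$.

The lower bounds for general algorithms are conditional. Hypothesis A alone gives the order $\sqrt M$ of the exponent, and leaves its leading constant between $1/\sqrt3$ and $1$. We have not optimized the additive constants. As stated, the bounds exceed those of Theorem 2 for large $r$ when $M>48$ under A, and when $M>36$ under B.

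Two questions remain open. First, for $r<\sqrt M$ the bound (6) exceeds the known-kernel rate by about $p^{r/2}$. Theorem 3(b) shows that this loss is essentially necessary when $r$ is much larger than $M^{1/3}$, but it does not decide the case of small $r$. Second, the kernels (10) are built for the purpose. It would be useful to know which structured families, such as Gaussian kernels on groups of variables, allow the rate of Theorem 2 in polynomial time.

## REFERENCES

1. Pereverzyev SV, Tkachenko P. Regularization by the linear functional strategy with multiple kernels. *Front Appl Math Stat.* (2017) **3**:1.
2. Bauer F, Pereverzev S, Rosasco L. On regularization algorithms in learning theory. *J Complex.* (2007) **23**:52–72.
3. Li Y, Zhang H, Lin Q. On the saturation effect of kernel ridge regression. In: *ICLR* (2023).
4. Cortes C, Mohri M, Rostamizadeh A. Generalization bounds for learning kernels. In: *ICML* (2010).
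5. Koltchinskii V, Yuan M. Sparsity in multiple kernel learning. *Ann Stat.* (2010) **38**:3660–95.
6. Suzuki T, Sugiyama M. Fast learning rate of multiple kernel learning: trade-off between sparsity and smoothness. *Ann Stat.* (2013) **41**:1381–405.
7. Arlot S, Bach F. Data-driven calibration of linear estimators with minimal penalties. arXiv:0909.1884 (2009).
8. Bellec PC. Optimal bounds for aggregation of affine estimators. *Ann Stat.* (2018) **46**:30–59.
9. Zhang Y, Wainwright MJ, Jordan MI. Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. In: *COLT* (2014).
10. Buhai RD, Ding J, Tiegel S. Computational-statistical gaps for improper learning in sparse linear regression. In: *COLT* (2024).
11. Kelner J, Koehler F, Meka R, Rohatgi D. Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. In: *COLT* (2024).
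12. Daniely A, Linial N, Shalev-Shwartz S. More data speeds up training time in learning halfspaces over sparse vectors. In: *NIPS* (2013).
13. Barak B, Moitra A. Noisy tensor completion via the sum-of-squares hierarchy. In: *COLT* (2016).
14. Forster J, Warmuth MK. Relative expected instantaneous loss bounds. *J Comput Syst Sci.* (2002) **64**:76–102.
15. Mourtada J, Vaškevičius T, Zhivotovskiy N. Distribution-free robust linear regression. *Math Stat Learn.* (2021) **4**:253–92.
16. Juditsky A, Rigollet P, Tsybakov AB. Learning by mirror averaging. *Ann Stat.* (2008) **36**:2183–206.
17. Kitaev AYu, Shen AH, Vyalyi MN. *Classical and Quantum Computation.* Providence, RI: American Mathematical Society (2002).
18. Alekhnovich M. More on average case vs approximation complexity. In: *FOCS* (2003).
19. Applebaum B, Barak B, Wigderson A. Public-key cryptography from different assumptions. In: *STOC* (2010).
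20. Kothari PK, Mori R, O'Donnell R, Witmer D. Sum of squares lower bounds for refuting any CSP. In: *STOC* (2017).
21. Bandeira AS, Kunisky D, Wein AS. Computational hardness of certifying bounds on constrained PCA problems. In: *ITCS* (2020).
22. Hsieh JT, Kothari PK. Algorithmic thresholds for refuting random polynomial systems. In: *SODA* (2022).
23. Brennan M, Bresler G, Huleihel W. Reducibility and computational lower bounds for problems with planted sparse structure. In: *COLT* (2018).
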